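\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cl}{\mathrm{cl}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{On the Linear, General and Shannon Entropies\\ of Closure Operators of Fixed Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gadouleau proved that for $r\ge2$, every rational number in $(1,r]$ is the entropy of a closure operator of rank $r$. We strengthen this theorem in three ways. First, the entropy can be any real number in $(1,r]$ which is computable to $n$ bits in time $O(2^{n/12})$. Second, the linear entropy, the entropy and the Shannon entropy can be prescribed together: any $1<\lambda\le\alpha\le\sigma\le r$ occur in rank $r$, provided $\lambda$ and $\alpha$ are computable in that time and $\sigma$ is rational. This determines all the rational triples that occur. Third, for fixed $r$ and $0<\epsilon<1$, any such rational triple in $[1+\epsilon,r]$ with denominators at most $q$ occurs on $O(\log\log q)$ vertices, and this order is optimal in the worst case.
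\end{abstract}

AMS 2020 Subject classification: 94A17, 06A15, 05B35.

\section{Introduction}

In network coding \cite{ACLY00}, a node may forward any function of the packets it receives. Riis \cite{Rii07} expressed the solvability of a network through the entropy of a digraph. Gadouleau \cite{Gad13} then placed this problem, along with ideal secret sharing, in the setting of closure operators, and studied the entropy of an arbitrary closure operator in \cite{Gad}. This quantity is hard to evaluate. It is usually bounded from below by the linear entropy, where only linear codes are allowed, and from above by the Shannon entropy, which is the value of a linear program.

The main theorem of \cite{Gad} states that every rational number in $(1,r]$ is the entropy of a closure operator of rank $r\ge2$. In contrast, undirected graphs only have finitely many entropies in any bounded interval \cite{Gad15}. Both bounds are tight for the operators built in \cite{Gad}. These operators are also large: for rank $2$ and an entropy $p/q\le3/2$ in lowest terms, they have at least $(q/2)^{q/2}$ vertices. In related problems, it is known that linear codes can be suboptimal \cite{DFZ05,BKL11} and that the Shannon bound can be loose \cite{ANS17}. Irrational optima are known too. Chen \cite{Che26} showed that the conic hull of any computably enumerable set of rational vectors is a linear image of an almost entropic cone, and obtained noncomputable maxima under functional dependencies and exact independence constraints; see also \cite{Wyd26} for Gaussian networks. These results do not directly apply here. A closure operator cannot demand independence, and it bounds the entropy of every variable, while the linear images of \cite{Che26} come with no such bound.

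In this paper, we show that the three entropies of a closure operator of rank $r\ge2$ can be chosen separately (Theorem \ref{th:main}). They can be any $1<\lambda\le\alpha\le\sigma\le r$ where $\sigma$ is rational and $\lambda,\alpha$ are computable to $n$ bits in time $O(2^{n/12})$. For instance, some closure operator of rank $2$ has linear entropy $\sqrt2$, entropy $\pi/2$ and Shannon entropy $2$. The inequalities and the rationality of $\sigma$ are necessary, so the answer is complete for rational triples. It is not complete for irrational values, where our only additional necessary condition is lower semicomputability. We also prove that for fixed rank, rational triples bounded away from $1$ with denominators at most $q$ only need $O(\log\log q)$ vertices, which is optimal in the worst case.

Section \ref{sec:prelim} relates the three entropies to three cones of polymatroids. Section \ref{sec:combining} gives three ways of combining closure operators whose effect on each entropy is exact. Section \ref{sec:forms} converts the maximum of a linear form into a closure entropy and uses this to separate the three entropies. Section \ref{sec:words} adapts a construction of \cite{Che26} in order to encode a long recurrence in a small closure operator. The main theorem is proved in Section \ref{sec:values}.

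\section{Preliminaries} \label{sec:prelim}

\subsection{Closure operators and their entropies}

A closure operator on a finite set $V$ of vertices is an extensive, isotone and idempotent map $\cl:2^V\to2^V$. Its rank $r$ is the least size of a set with closure $V$. We often specify $\cl$ by {\em rules} $X\to Y$: a set is closed if, for each rule, it contains $Y$ whenever it contains $X$. The operator on $k$ vertices with no rules is denoted $U_{k,k}$. We identify a vertex with its singleton and often write $XY$ for $X\cup Y$.

Following \cite{Gad}, a {\em coding function} over a finite alphabet $A$, $|A|\ge2$, is a family $(f_v)_{v\in V}$ of partitions of $A^r$ into at most $|A|$ parts, whose common refinements satisfy $f_X=f_{\cl(X)}$ for all $X\subseteq V$. Let $H_f(X)$ be the entropy in base $|A|$ of $f_X$ under the uniform distribution. The {\em entropy} $H(\cl)$ is the supremum of $H_f(V)$ over all $A$ and $f$.

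Fix a finite field $\F$. The {\em linear entropy} $\LE(\cl)$ is the same supremum, restricted to the case where $A=\F^d$ for some $d$ and each $f_v$ consists of the fibres of a linear map $A^r\to A$. None of the operators we construct depends on $\F$.

A {\em polymatroid} on $V$ is an increasing submodular function $h:2^V\to\mathbb{R}$ with $h(\emptyset)=0$. We write $h(Y|X)=h(XY)-h(X)$, and say that $X$ {\em determines} $Y$ if this is zero. We say $h$ is {\em compatible} with $\cl$ if every $X$ determines $\cl(X)$; it suffices that $X$ determine $Y$ for each rule $X\to Y$. It is {\em feasible} if moreover $h(v)\le1$ for all $v$. The {\em Shannon entropy} $\SE(\cl)$ is the maximum of $h(V)$ over all feasible polymatroids.

\subsection{Three cones of polymatroids}

Let $\cP$ be the class of all polymatroids. On each ground set, let $\cE$ be the closure of the positive multiples of entropy functions of finite random variables, and let $\cL$ be the closure of the positive multiples of rank functions of families of subspaces over $\F$. These are closed convex cones, and $\cL\subseteq\cE\subseteq\cP$. Throughout, $\cC$ denotes any of the three. It is closed under the following operations.
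\begin{enumerate}
\item Direct sums, and {\em pullbacks} $X\mapsto h(\bigcup_{v\in X}S_v)$, where each new element $v$ stands for a set $S_v$ of old ones.
\item {\em Contractions} $X\mapsto h(X|P)$.
\item {\em Principal extensions}: for a set $F$ and $t\ge0$, add an element $e$ with $h(Xe)=\min\{h(X)+t,h(XF)\}$.
\end{enumerate}
For $\cE$, the last property is due to Mat\'u\v{s} \cite{Mat07}, see also \cite{MC16}. For $\cL$, scale so that $t$ is an integer, choose $t$ generic vectors in the span of $F$ over a large extension of $\F$, restrict scalars, and take limits. The remaining cases are standard. We shall use a principal extension followed by a contraction, as in \cite{MC16}, in the following form.

\begin{lemma} \label{lem:glue}
Let $g,g'\in\cC$ have disjoint ground sets $E,E'$, and let $S\subseteq T\subseteq E$ satisfy $g(T|S)=g'(E')$. Then $g$ has an extension $h\in\cC$ to $E\cup E'$ such that $h(X')\le g'(X')$ and $h(SX')=g(S)+g'(X')$ for all $X'\subseteq E'$, and such that $T$ and $SE'$ determine each other.
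\end{lemma}

\begin{proof}
In the direct sum, take the principal extension with $F=TE'$ and $t=g'(E')$, and contract the new element. This yields
$$h(XX')=\min\{g(X)+g'(X'),\,g(XT)\}\qquad(X\subseteq E,\ X'\subseteq E'),$$
from which all the claims follow.
\end{proof}

We say that $g'$ has been {\em glued between $S$ and $T$}.

Let $H_\cC(\cl)$ be the maximum of $h(V)$ over the feasible $h\in\cC$, so that $H_\cP=\SE$. The next lemma is a version of the tightness of the entropic bound for functional dependencies \cite{GT17}.

\begin{lemma} \label{lem:cones}
We have $H_\cE(\cl)=H(\cl)$ and $H_\cL(\cl)=\LE(\cl)$.
\end{lemma}

\begin{proof}
For any coding function $f$, the polymatroid $H_f$ is feasible and lies in $\cE$, and in $\cL$ if $f$ is linear. Conversely, let $h$ be feasible, let $\delta>0$ and $s=2^{|V|}$.

Suppose $h\in\cE$. Choose $\kappa>0$ and a distribution with rational probabilities whose entropy function, in bits, is within $\kappa\delta$ of $\kappa h$. For a suitable large $n$, let $T$ be the set of sequences of length $n$ with exactly this empirical distribution, and let $T_X$ be its projection on the variables in $X$. Then $\log_2|T_X|$ is within $2\kappa\delta n$ of $\kappa nh(X)$. By symmetry, the fibres of $T_{\cl(X)}\to T_X$ all have the same size, which is at most $2^{4\kappa\delta n}$. Numbering the points of each fibre gives every element of $T$ one label for each $X$. Let $T'$ consist of the elements with the most frequent list of labels. Then
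$$\log_2|T'|\ge\kappa n\,(h(V)-2\delta-4s\delta),$$
and on $T'$ the coordinates in $X$ determine those in $\cl(X)$. Let $|A|=\lceil2^{\kappa n(1+2\delta)}\rceil$. Each coordinate takes at most $|A|$ values, hence $|T'|\le|A|^r$. Map $A^r$ onto $T'$ as evenly as possible. The coordinates now define a coding function with $H_f(V)\ge\log_{|A|}(|T'|/2)$. Let $n\to\infty$ and then $\delta\to0$.

Suppose $h\in\cL$. Choose spaces $W_v$ of linear forms whose sums $W_X$ have dimensions within $\kappa\delta$ of $\kappa h(X)$; by taking direct sums, $\kappa$ can be arbitrarily large. Choose a complement of $W_X$ in $W_{\cl(X)}$ for each $X$, and restrict all forms to the common kernel of these complements. This makes $W_X=W_{\cl(X)}$ and lowers $\dim W_V$ by at most $2s\kappa\delta$. With $d=\lceil\kappa(1+\delta)\rceil$, we now have $\dim W_v\le d$ and $\dim W_V\le rd$. Embedding $W_V$ in the dual of $\F^{rd}$ yields a linear coding function of entropy at least $\kappa(h(V)-\delta-2s\delta)/d$.
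\end{proof}

\subsection{Weights}

A {\em weighted} closure operator has a positive integer $\omega(v)$ attached to each vertex, and the condition $h(v)\le1$ is replaced by $h(v)\le\omega(v)$.

\begin{lemma} \label{lem:weights}
For any weighted closure operator, there is a closure operator on $\sum_v\omega(v)$ vertices with the same values of $H_\cL$, $H_\cE$ and $H_\cP$.
\end{lemma}

\begin{proof}
Replace $v$ by a block of $\omega(v)$ vertices, in the ground set and in every rule. A feasible polymatroid for the new operator pulls back to one for the old operator. Conversely, given $h$, glue between $\emptyset$ and $v$ the function $X\mapsto h(v)|X|/\omega(v)$ on the block of $v$, for each $v$ in turn, and then delete the old vertices.
\end{proof}

\section{Combining closure operators} \label{sec:combining}

All operators in this section have positive rank, so that $H_\cC\ge1$. It is convenient to use the {\em ratio} $\rho_\cC:=1/H_\cC$. This is the least value of $\max_vh(v)$ over the compatible $h\in\cC$ with $h(V)=1$.

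\begin{definition}
Let $\cl_1,\cl_2$ be closure operators on disjoint sets $V_1,V_2$. Below, $X\subseteq V_1$, $Y\subseteq V_2$, $u\in V_1$ and $w\in V_2$ are arbitrary.
\begin{enumerate}
\item $\cl_1\wedge\cl_2$ has ground set $V_1\cup V_2$ and rules $X\to\cl_1(X)$, $Y\to\cl_2(Y)$, $V_1\to V_2$ and $V_2\to V_1$.
\item $\cl_1\otimes\cl_2$ has ground set $V_1\times V_2$ and rules $X\times V_2\to\cl_1(X)\times V_2$ and $u\times Y\to u\times\cl_2(Y)$.
\item $\cl_1\odot\cl_2$ has ground set $V=V_1\cup(V_1\times V_2)$ and rules
$$X\to\cl_1(X),\quad V_1\to V,\quad(u,w)\to u,\quad u\cup(u\times Y)\to u\times\cl_2(Y),\quad u\times V_2\to V.$$
\end{enumerate}
\end{definition}

The last two operations are analogues of the lexicographic product, which is used in \cite{BKL11} to amplify gaps in index coding.

\begin{proposition} \label{prop:operations}
Let $\cl_i$ have rank $r_i$ and ratio $\rho_i=\rho_\cC(\cl_i)$. Then
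\begin{enumerate}
\item $\cl_1\wedge\cl_2$ has rank $\min\{r_1,r_2\}$ and ratio $\max\{\rho_1,\rho_2\}$;
\item $\cl_1\otimes\cl_2$ has rank at least $r_2$ and ratio $\rho_1\rho_2$;
\item $\cl_1\odot\cl_2$ has rank at least $\min\{r_1,r_2\}$ and ratio $1-(1-\rho_1)(1-\rho_2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h_i\in\cC$ attain $\rho_i$, with $h_i(V_i)=1$. In each case, $h\in\cC$ denotes any polymatroid of total value $1$ compatible with the combined operator. For a set $Z$ of vertices, let $Z_u=\{w:(u,w)\in Z\}$.

1. A set spans if and only if it spans one of the two parts, which gives the rank. Since $h(V_1)=h(V_2)=1$, the ratio is at least $\max\{\rho_1,\rho_2\}$. Gluing $h_2$ to $h_1$ between $\emptyset$ and $V_1$ attains this value.

2. If $|Z|<r_2$, then $Z$ lies in the proper closed set $(\cl_1(\emptyset)\times V_2)\cup\bigcup_u u\times\cl_2(Z_u)$. The function $X\mapsto h(X\times V_2)$ is compatible with $\cl_1$, so $h(u\times V_2)\ge\rho_1$ for some $u$. The restriction of $h$ to $u\times V_2$ is compatible with $\cl_2$, so some vertex has value at least $\rho_1\rho_2$. To attain this, start from $h_1$, glue a copy of $h_1(u)h_2$ between $\emptyset$ and $u$ for every $u$, and delete $V_1$.

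3. Let $|Z|<\min\{r_1,r_2\}$, and let $F$ be the $\cl_1$-closure of the projection of $Z$ on $V_1$. Then $Z$ lies in the proper closed set $F\cup\bigcup_{u\in F}u\times\cl_2(Z_u)$. Since $h(V_1)=1$, some $u$ has $h(u)\ge\rho_1$. The function $Y\mapsto h(u\times Y\,|\,u)$ is compatible with $\cl_2$ and has total value $1-h(u)$. Hence some vertex $(u,w)$ has value at least
$$h(u)+\rho_2(1-h(u))\ge1-(1-\rho_1)(1-\rho_2).$$
To attain this, start from $h_1$ and glue a copy of $(1-h_1(u))h_2$ between $u$ and $V_1$ for every $u$. Let $(u,w)$ stand for $u$ together with the element $w$ of that copy. All rules hold, and $(u,w)$ has value $1-(1-h_1(u))(1-h_2(w))$.
\end{proof}

\begin{corollary} \label{cor:rational}
For any rational $t\in(0,1)$ and any $r$, there is a closure operator $Q_t$ of rank at least $r$ whose three ratios are equal to $t$.
\end{corollary}

\begin{proof}
Write $1-t=p/q$ with $p\ge r$. The operator $U_{k,k}$ has rank $k$ and ratio $1/k$, and $\prod_{k=p+1}^q(1-1/k)=p/q$. Take the $\odot$-product of the $U_{k,k}$ for $p<k\le q$.
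\end{proof}

The operator $Q_t$ is essentially one of the trees used in \cite{Gad}, and $Q_t\wedge U_{r,r}$ recovers the density theorem of that paper.

\section{Linear forms} \label{sec:forms}

\subsection{From a linear form to an entropy}

The entropy maximises the single quantity $h(V)$. We now show that any integer linear form, with coefficients of either sign, can be maximised instead. It will be important that the constants below do not depend on the size of the ground set.

\begin{proposition} \label{prop:form}
Let $\cl_0$ be a weighted closure operator on $N$, and let $R$ be a positive integer such that $h(N)\le R$ for all feasible $h$. Let
$$\ell(h)=\sum_{i=1}^ms_ih(A_i),\qquad m\ge1,\quad s_i=\pm1,\quad A_i\subseteq N,$$
and let $\ell_\cC$ be the maximum of $\ell$ over the feasible $h\in\cC$. Then there is a closure operator $\cl$ with
$$H_\cC(\cl)=(m+2)R+\ell_\cC/m\qquad\text{for all }\cC\in\{\cL,\cE,\cP\}.$$
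Its number of vertices exceeds the total weight of $N$ by at most a function of $m$ and $R$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:weights}, we may use weights. Let $K=(m+2)R$, and let $R_i=0$ if $s_i=1$ and $R_i=R$ if $s_i=-1$. Form $V$ by adding to $N$ the following vertices, where $1\le i\le m$ and $C_i$ is only present if $s_i=1$:
$$\begin{array}{c|ccccc}
\text{vertex}&T&P&C_i&U_i&Z_i\\\hline
\text{weight}&R&K&R&K-R-R_i&mR
\end{array}$$
Put $Z_0=\emptyset$, and put $Y_i=C_iP$ if $s_i=1$ and $Y_i=A_iP$ otherwise. The rules are those of $\cl_0$ and
$$TP\to V,\qquad A_iC_iP\to V\ \ (s_i=1),\qquad Z_i\to Z_{i-1},\qquad U_i\to Z_{i-1},\qquad U_iZ_i\to Y_i.$$

Let $h\in\cC$ be feasible. Then $h_0:=h(\cdot\,|P)$, restricted to $N$, lies in $\cC$ and is feasible for $\cl_0$. The first rule gives $h(P)\ge h(V)-R$, and the second gives $h(C_iP)\ge h(V)-h_0(A_i)$. For both signs, we obtain
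\begin{equation}\label{eq:Y}
h(Y_i)\ge h(V)-R_i-s_ih_0(A_i).
\end{equation}
The other three rules yield
$$h(Z_i)-h(Z_{i-1})\ge h(Z_i|U_i)\ge h(Y_i)-h(U_i)\ge h(V)-K+R-s_ih_0(A_i).$$
Summing over $i$ and using $h(Z_m)\le mR$, we find $h(V)\le K+\ell(h_0)/m$.

Conversely, let $h_0\in\cC$ attain $\ell_\cC$, and let $\theta=\ell_\cC/m\in[0,R]$. Let $T$ stand for $N$ together with an independent element of value $R-h_0(N)$. If $s_i=1$, glue an element $C_i$ of value $R-h_0(A_i)$ between $A_i$ and $NT$. Now take the direct sum with the interval $P=[0,K+\theta-R]$, where a union of subintervals has its length as value; on finitely many subintervals, this is a polymatroid in $\cL$. The total value is $K+\theta$, and equality holds in \eqref{eq:Y}.

The numbers $\delta_i=\theta+R-s_ih_0(A_i)$ are nonnegative, and their sum is $mR\le K+\theta-R$. Choose disjoint subintervals $I_i$ of $P$ of lengths $\delta_i$. Let $Z_i$ stand for $I_1\cup\dots\cup I_i$, and let $U_i$ stand for $Y_i$ with $P$ replaced by $P\setminus I_i$. All rules hold. So do all weight constraints, because $h(U_i)=h(Y_i)-\delta_i=K-R-R_i$.
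\end{proof}

\subsection{Separating the three entropies}

We use two known facts about polymatroids on four elements. The Ingleton inequality holds on $\cL$ for every field \cite{Ing71}, but fails on $\cE$ \cite{HRSV00}. The Zhang--Yeung inequality holds on $\cE$, but fails on $\cP$ \cite{ZY98}. Both are homogeneous linear inequalities with integer coefficients. We enlarge the resulting gaps by the series-parallel amplification that goes back to Moore and Shannon \cite{MS56}.

\begin{lemma} \label{lem:separate}
For any $\delta>0$, there are closure operators $G_1,G_2$ and rationals $g_1,g_2\in(1-\delta,1)$ with
$$\rho_\cL(G_1)=g_1,\quad\rho_\cE(G_1)<\delta,\qquad\rho_\cL(G_2)=\rho_\cE(G_2)=g_2,\quad\rho_\cP(G_2)<\delta.$$
\end{lemma}

\begin{proof}
Write either inequality as $\ell\le0$ and apply Proposition \ref{prop:form} to $U_{4,4}$. We have $\ell_\cC=0$ on the cones where the inequality holds, and $\ell_\cC>0$ on the others. The resulting operator therefore has a rational ratio $b<1$ on the former cones, and ratios at most some $a<b$ on the latter. Take the $\odot$-product of $t$ copies of its $s$-th $\otimes$-power. This applies $\psi(x)=1-(1-x^s)^t$ to each ratio. Fix $c\in(a,b)$ and let $t=\lceil c^{-s}\rceil$. As $s\to\infty$, we have $\psi(a)\le ta^s\to0$ and $1-\psi(b)\le\exp(-tb^s)\to0$.
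\end{proof}

\section{Word systems} \label{sec:words}

In this section, a finite closure operator simulates a possibly infinite system of linear inequalities. The method, with its two alternating sites, frames, readouts, edges and masks, is due to Chen \cite[Section 2]{Che26}. We give a variant with a full proof. A closure operator enforces any number of functional dependencies exactly and at no cost. We can therefore read letters in binary, and obtain error terms which do not depend on the alphabet.

\subsection{Definition}

We consider nonempty words over a finite alphabet $\Sigma$, with positions numbered from $0$. Every letter records whether it is the first letter of its word and whether it is the last. Positions outside a word hold a null symbol. The {\em window} of $w$ at a position $p$ is the triple $(w(p-1),w(p),w(p+1))$.

\begin{definition}
A {\em word system} consists of countably many {\em nodes} $\nu$, each with a word $w_\nu$, and at most eight {\em transitions}. A transition $\gamma$ consists of integers $k\ge1$ and $l\ge0$ with $k+l\le10$, a set of nodes called its domain, and injective maps $\gamma_1,\dots,\gamma_l$ from the domain to the nodes, subject to the following conditions.
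\begin{enumerate}
\item Whether $\nu$ is in the domain only depends on the first letter of $w_\nu$.
\item For each $j$, we have $|w_{\gamma_j\nu}|\le|w_\nu|+1$. For $p<|w_\nu|$, the symbol $w_{\gamma_j\nu}(p)$ only depends on $j$ and the window of $w_\nu$ at $p$. If $p$ is the last position of $w_\nu$, the same holds for $w_{\gamma_j\nu}(p+1)$.
\end{enumerate}
Two nodes $u_0$ and $x_0$ are distinguished. Each has a word of one letter, which occurs at no other node.
\end{definition}

Let $B$ be a positive integer. A {\em $B$-solution} is a finitely supported function $\mu$ from the nodes to the nonnegative rationals, with $\mu(u_0)\le1$ and $\sum_\nu\mu(\nu)|w_\nu|\le B$, such that
\begin{equation}\label{eq:transition}
k\mu(\nu)\le\mu(\gamma_1\nu)+\dots+\mu(\gamma_l\nu)
\end{equation}
for every transition and every $\nu$ in its domain.

\begin{proposition} \label{prop:words}
For any word system and any $B$, there is a weighted closure operator on a set $N$ of $O(\log|\Sigma|)$ vertices of weight at most $B$, and a linear form $\Phi$, with the following properties.
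\begin{enumerate}
\item The form $10\Phi$ is a sum of $20$ terms $\pm h(A)$, and $\Delta(h):=20B-h(N)\ge0$ for all feasible $h$.
\item For any $B$-solution $\mu$, some feasible $h\in\cL$ has $\Delta(h)=0$ and $\Phi(h)=\mu(x_0)$.
\item For any feasible $h\in\cE$, there is a function $\phi$ from the nodes to $[0,B]$ with $\phi(u_0)\le1$, $\phi(x_0)=\Phi(h)$ and
\begin{equation}\label{eq:approx}
k\phi(\nu)\le\phi(\gamma_1\nu)+\dots+\phi(\gamma_l\nu)+2|w_\nu|\Delta(h)
\end{equation}
for every transition and every $\nu$ in its domain. If all words have length one, this holds for any feasible $h\in\cP$.
\end{enumerate}
\end{proposition}

The proof occupies the next two subsections.

\subsection{The linear models and the closure operator}

Let $\mu$ be a $B$-solution and let $\kappa$ be a common denominator of its values. Give each node $\nu$ a set of $\kappa\mu(\nu)$ {\em strings}. A string $s$ of $\nu$ has {\em cells} $(s,p)$ for $0\le p<|w_\nu|$, and the cell $(s,p)$ carries the letter and the window of $w_\nu$ at $p$. Let $M$ be the vector space whose basis consists of all cells and enough dummy vectors to reach dimension $\kappa B$. We define three kinds of linear maps.
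\begin{enumerate}
\item The shift $S$ sends $(s,p)$ to $(s,p+1)$, and sends last cells and dummy vectors to zero.
\item Encode the letters and the null symbol by $O(\log|\Sigma|)$ bits each, and a window by the concatenation of three such codes. For each bit position and each value of that bit, let $\pi$ be the coordinate projection whose kernel is spanned by the cells whose window has that value there.
\item For a transition $\gamma$ and $\nu$ in its domain, use \eqref{eq:transition} to inject the pairs $(i,s)$, where $i\le k$ and $s$ is a string of $\nu$, into the pairs $(j,s')$, where $j\le l$ and $s'$ is a string of $\gamma_j\nu$. As each $\gamma_j$ is injective, this gives a single injection for the whole domain. Let $F_\gamma:M^k\to M^l$ send the cell $(s,p)$ of the $i$-th summand to the cell $(s',p)$ of the $j$-th summand, if the latter exists. All other basis vectors are sent to zero.
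\end{enumerate}

The elements of $N$ are names for the following linear maps on $M^{20}$. They are indexed by a {\em site} $p\in\mathbb{Z}/2\mathbb{Z}$ and by {\em columns} $c\in\{1,\dots,10\}$.
\begin{itemize}
\item The {\em frames} $X_p^c\in M$ are the twenty components.
\item The {\em readouts} are the maps $\pi X_p^c$.
\item The {\em edges} are $D_p^c=X_{p+1}^c-SX_p^c$.
\item For each transition and each list of distinct columns $c_1,\dots,c_k,d_1,\dots,d_l$, the {\em masks} at site $p$ are the $l$ components of $(X_p^{d_1},\dots,X_p^{d_l})-F_\gamma(X_p^{c_1},\dots,X_p^{c_k})$.
\item The element $W^c$, at site $0$, lists the coordinates of $X_0^c$ on the cells of $u_0$.
\end{itemize}
Give weight $1$ to each $W^c$ and weight $B$ to all other elements. Take as rules all $X\to v$ such that $v$ is a function of $X$ in every such model, over every finite field. Equivalently, $v$ vanishes wherever all elements of $X$ vanish. The frames determine $N$, hence $\Delta\ge0$.

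The {\em readouts of a letter} $a$, at a given site and column, are those which specify that the middle symbol of the window is $a$. They all vanish if and only if the frame is supported on cells with letter $a$. The readouts of a window are defined in the same way. Let $E^c$ be the readouts of the letter of $x_0$ at site $0$ in column $c$, and put
$$\Phi(h)=\frac1{10}\sum_ch(X_0^c|E^c).$$
This gives Property 1. The rank function of the model, divided by $\kappa$, is feasible and gives Property 2.

\subsection{The inequalities}

We now prove Property 3. Let $h\in\cE$ be feasible, and write $\Delta=\Delta(h)$.

We first extend $h$ to sites $p=0,1,2,\dots$ Let $\Xi_p$ denote all the elements at site $p$ except the edges. For random variables indexed by $N$, take a Markov chain $\Xi_0,\Xi_1,\Xi_2,\dots$ in which any two consecutive terms have the joint law of the two sites, matched by parity. Sample the edges $D_p^c$ jointly, conditionally on $(\Xi_p,\Xi_{p+1})$, according to their original conditional law. Apply this to a sequence of scaled entropy functions tending to $h$, and pass to a subsequence which converges on every finite set. We obtain an extension, still denoted $h$, in which the rules hold among any two adjacent sites and their edges, and
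$$h(\Xi_0\cdots\Xi_L)=L\,h(N)-\sum_{0<p<L}h(\Xi_p)\ge10(L+1)B-L\Delta\qquad(L\ge1).$$
Each site is determined by its ten frames, and each frame has value at most $B$. Therefore,
\begin{equation}\label{eq:frames}
\text{any $f$ frames at sites $0,\dots,L$ have joint value at least }fB-L\Delta.
\end{equation}
If all words have length one, only the sites $0$ and $1$ are used below. No extension is needed then, and the argument applies to any feasible polymatroid.

For a node $\nu$, let $E^c(\nu)$ consist of the readouts of the letter $w_\nu(p)$ at each site $p<|w_\nu|$, and of the edges $D_p^c$ for $p<|w_\nu|-1$, all in column $c$. Put
$$\phi^c(\nu)=h(X_0^c|E^c(\nu)),\qquad\phi=\frac1{10}\sum_c\phi^c.$$
Clearly $\phi(x_0)=\Phi(h)$. Since $E^c(u_0)W^c\to X_0^c$ is a rule, we also have $\phi(u_0)\le1$.

Fix a transition, a node $\nu$ in its domain, and distinct source columns $c_1,\dots,c_k$ and target columns $d_1,\dots,d_l$. Let $L=|w_\nu|$. Denote the source frames at site $p$ by $X_p$ and the target frames by $Y_p$, and let
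$$X=X_0\cdots X_{L-1},\qquad E=\bigcup_iE^{c_i}(\nu),\qquad E'=\bigcup_jE^{d_j}(\gamma_j\nu).$$
Let $G$ consist of the corresponding masks at sites $0,\dots,L-1$ and of the $l$ edges $D_{L-1}^{d_j}$.

\begin{lemma} \label{lem:dependencies}
The set $EG$ determines $E'$, and $EGY_0$ determines $X_0$.
\end{lemma}

\begin{proof}
Each step below only involves two adjacent sites. It is therefore enough to check, in the linear models, that its conclusion vanishes whenever its premises do.

{\em Source windows.} Suppose that, in one column, the readouts of consecutive letters $a,b$ at sites $p,p+1$ vanish, and so does the edge between them. The frame at $p$ is then supported on cells with letter $a$. These are not last cells, so $S$ maps them to distinct cells. Hence the frame at $p$ is supported on cells followed by $b$, and the frame at $p+1$ on cells preceded by $a$. A null neighbour is recorded in the letter itself. Thus $E$ determines the readouts of all the windows of $w_\nu$ in the source columns.

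{\em Target letters.} Suppose the source window readouts and the masks vanish at site $p<L$. Then $Y_p=F_\gamma X_p$. By the second condition on transitions, its $j$-th component is supported on cells with letter $w_{\gamma_j\nu}(p)$. If $p=L-1$ and $D_{L-1}^{d_j}$ also vanishes, the same condition shows that $X_L^{d_j}=SX_{L-1}^{d_j}$ is supported on cells with letter $w_{\gamma_j\nu}(L)$. This gives all the readouts in $E'$.

{\em Target edges.} Let $p<L-1$. If the source edges at $p$ and the masks at $p$ and $p+1$ vanish, then $Y_{p+1}-SY_p=(F_\gamma S-SF_\gamma)X_p$. The maps $F_\gamma S$ and $SF_\gamma$ agree on every cell which is not last, and the readouts of $w_\nu(p)$ confine $X_p$ to such cells. This gives the target edges at $p$. Those at $L-1$ belong to $G$.

{\em Decoding.} If the source readouts of $w_\nu(0)$ vanish, then $X_0$ is supported on first cells of strings whose nodes are in the domain of $\gamma$. The map $F_\gamma$ is injective on their span. Hence $X_0$ vanishes if $Y_0$ and the masks at site $0$ also do.
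\end{proof}

Let $X^{c_i}$ be the part of $X$ in column $c_i$; it determines $X_0^{c_i}E^{c_i}(\nu)$. Subadditivity and \eqref{eq:frames} give
$$\sum_i\phi^{c_i}(\nu)-h(X_0|E)\le\sum_ih\big(X_0^{c_i}E^{c_i}(\nu)\big)-h(X_0E)\le\sum_ih(X^{c_i})-h(X)\le L\Delta.$$
Next, $G$ has $l(L+1)$ elements, and $GX$ determines the $l(L+1)$ target frames at sites $0,\dots,L$. By \eqref{eq:frames} again,
$$h(X_0|E)-h(X_0|EG)=h(G|E)-h(G|X_0E)\le h(G)+h(X)-h(GX)\le L\Delta.$$
Finally, Lemma \ref{lem:dependencies} yields
$$h(X_0|EG)\le h(Y_0|EG)\le h(Y_0|E')\le\sum_j\phi^{d_j}(\gamma_j\nu).$$
Adding these three inequalities and averaging over the choices of columns gives \eqref{eq:approx}. This completes the proof of Proposition \ref{prop:words}.

\section{Values of closure entropies} \label{sec:values}

\subsection{The main theorem}

We first record the necessary conditions. A real number is lower semicomputable if it is the supremum of a computable sequence of rationals.

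\begin{proposition} \label{prop:necessary}
If $\cl$ has $n$ vertices and rank $r\ge2$, then
$$\frac n{n-1}\le\LE(\cl)\le H(\cl)\le\SE(\cl)\le r.$$
Moreover, $\SE(\cl)$ is rational, and $\LE(\cl)$ and $H(\cl)$ are lower semicomputable.
\end{proposition}

\begin{proof}
Let $h(X)$ be the number of vertices $v$ with $X\not\subseteq\cl(v)$. Then $h\in\cL$ is compatible with $\cl$, and $h(V)=n$ while $h(v)\le n-1$ for all $v$. This proves the first inequality, and the others are immediate from Lemma \ref{lem:cones}. The Shannon entropy is the value of a rational linear program. The other two entropies are approached from below by listing all coding functions.
\end{proof}

Say a real number $\xi$ is {\em efficient} if a multitape Turing machine, given $n$, finds an integer $k$ with $|\xi-k2^{-n}|\le2^{-n}$ in time $O(2^{n/12})$. Arithmetic operations only require $O(1)$ extra bits of precision and polynomial extra time, so the efficient numbers form a field. It contains all real algebraic numbers, as well as $e$ and $\pi$.

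\begin{theorem} \label{th:main}
Let $r\ge2$ be an integer and let $1<\lambda\le\alpha\le\sigma\le r$, where $\lambda,\alpha$ are efficient and $\sigma$ is rational.
\begin{enumerate}
\item There is a closure operator of rank $r$ with linear entropy $\lambda$ over every finite field, entropy $\alpha$ and Shannon entropy $\sigma$.
\item Fix $0<\epsilon<1$. If $\lambda\ge1+\epsilon$ and all three numbers are rational with denominators at most $q$, where $q\ge4$, then the operator can be chosen with $O(\log\log q)$ vertices. The implied constant only depends on $r$ and $\epsilon$.
\item For fixed $r$ and $0<\epsilon<1$ and all large $q$, there is a fraction $p/q\in[1+\epsilon,r]$ such that every closure operator with entropy $p/q$ has at least $\log_2\log_2q-O(1)$ vertices.
\end{enumerate}
\end{theorem}

By Proposition \ref{prop:necessary}, the dependence on $\epsilon$ in the second part cannot be removed. To prove the theorem, we first realise the efficient numbers of one fixed interval, and then move that interval by means of Section \ref{sec:combining}.

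\subsection{An interval of entropies}

\begin{lemma} \label{lem:interval}
There are absolute rational constants $H_0>1$ and $\eta>0$ with the following property. For any efficient $\xi\in(0,1/2)$, some closure operator has $H_\cL=H_\cE=H_0+\eta\xi$. If $\xi$ is rational with denominator at most $q$, where $q\ge4$, we may also require that $H_\cP=H_0+\eta\xi$ and that there be $O(\log\log q)$ vertices.
\end{lemma}

\begin{proof}
{\em Digits.} We write $\xi=b/(1-a)$, where
$$b=\sum_{n\ge0}2^{-n-2}(d_{n,1}+d_{n,2}),\qquad a=\sum_{n\ge0}2^{-n-2}d_{n,3}\le\frac12,\qquad d_{n,i}\in\{0,1\}.$$

If $\xi=p/q$ is rational, choose $n_0$ with $2^{n_0-1}<q\le2^{n_0}$. Take $d_{n,2}=0$ and use the binary expansions of $b=p/2^{n_0}$ and $a=1-q/2^{n_0}$. All digits with $n\ge n_0$ vanish.

If $\xi$ is irrational, take $a=0$ and choose $d_n=d_{n,1}+d_{n,2}$ recursively. Put $\xi_0=4\xi$ and $\xi_{n+1}=2(\xi_n-d_n)$. Compute $\xi_n$ to within $1/2$. Let $d_n=0$ if the result is at most $3/2$, let $d_n=2$ if it is at least $5/2$, and let $d_n=1$ otherwise. Then $\xi_n$ stays in $[0,4]$, so $b=\xi$. This only requires $n+3$ bits of $\xi$. By the quadratic simulation of several tapes by one, a machine with a single one-way infinite tape computes $d_{n,i}$ in time $2^{n/6}n^{O(1)}$. Since $2^{1/6}<8/7$, we can choose $n_0\ge1$ and such a machine with the following behaviour. For $n\ge n_0$, it starts on a first cell holding $i$, followed by $n-n_0$ marks. It halts after $T_{n,i}\le(8/7)^n$ steps, with its head on the first cell and in a state showing $d_{n,i}$. It never returns to its initial state. (The missing $n_0$ marks can be inserted in time $O(n^2)$, uniformly in $n_0$.)

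In both cases, put $T_{n,i}=0$ for $n<n_0$.

{\em The word system.} The nodes of level $n$ are $u_n$, $x_n$, $y_n$ and $e_{n,i,t}$ for $1\le i\le3$ and $0\le t\le T_{n,i}$. We list the transitions by their inequalities \eqref{eq:transition}, omitting $\mu$:
\begin{align}
3u_n&\le2u_{n-1}\ \text{ and }\ 3x_n\le2x_{n-1}&&(n\ge1),\label{eq:t1}\\
4y_n&\le3y_{n+1}+e_{n,1,0}+e_{n,2,0}+e_{n,3,0},\label{eq:t2}\\
e_{n,1,0}&\le u_n,\qquad e_{n,2,0}\le u_n,\qquad e_{n,3,0}\le x_n,\label{eq:t3}\\
e_{n,i,t}&\le e_{n,i,t+1}&&(t<T_{n,i}),\label{eq:t4}\\
e_{n,i,T_{n,i}}&\le0&&(d_{n,i}=0),\label{eq:t5}\\
x_0&\le y_0.\label{eq:t6}
\end{align}
Line \eqref{eq:t3} consists of three transitions and every other line of one. In the rational case, we only keep the levels $n<n_0$ and the node $y_{n_0}$, which we add to the domain of \eqref{eq:t5}.

The word of $u_n$, $x_n$, $y_n$ or $e_{n,i,0}$ starts with a letter recording the kind of node, the index $i$ if any, and $\min\{n,n_0\}$. This letter is followed by $\max\{n-n_0,0\}$ marks. For $n\ge n_0$, the word of $e_{n,i,0}$ is regarded as the initial configuration of the machine. The word of $e_{n,i,t}$ is then its configuration at time $t$, with the state written in the scanned cell and one blank appended at each step.

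Every target map is injective, and every domain is recognised from the first letter. A transition changes the first letter, appends or removes a last mark, or performs one step of the machine. All these changes are determined by windows, so this is a word system. The total length of the words of level $n$ is $O((8/7)^{2n})$. Here and below, the implied constants are absolute. In the rational case, all words have length one and $|\Sigma|=O(\log q)$.

{\em Solutions.} Fix a level $n_1$, with $n_1=n_0-1$ in the rational case. Let $a',b'$ be the sums $a,b$ restricted to $n\le n_1$, and let $\xi'=b'/(1-a')\le\xi$. Let $\mu$ vanish above level $n_1$. For $n\le n_1$, put $\mu(u_n)=(2/3)^n$, $\mu(x_n)=\xi'(2/3)^n$ and
$$\mu(e_{n,i,t})=d_{n,i}\,\mu(u_n)\quad(i=1,2),\qquad\mu(e_{n,3,t})=d_{n,3}\,\mu(x_n),$$
and define $\mu(y_n)$ by equality in \eqref{eq:t2}. Then $\mu(y_0)=b'+a'\xi'=\xi'$, so all the inequalities hold. The values of $\mu$ on level $n$ are $O((2/3)^n)$, and $\frac23(\frac87)^2<1$. Hence $\mu$ is a $B$-solution for an absolute constant $B$. Moreover, the supremum of the values $\mu(x_0)=\xi'$ is $\xi$.

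{\em Upper bound.} Apply Proposition \ref{prop:words} with this $B$. Let $h$ be feasible and in $\cE$, or in $\cP$ in the rational case, and let $\phi$ satisfy \eqref{eq:approx}. From \eqref{eq:t1},
$$\phi(u_n)\le(2/3)^n+O((n+1)^2)\Delta,\qquad\phi(x_n)\le(2/3)^n\phi(x_0)+O((n+1)^2)\Delta.$$
We bound $\phi(e_{n,i,0})$ by \eqref{eq:t3} if $d_{n,i}=1$, and by \eqref{eq:t4} and \eqref{eq:t5} if $d_{n,i}=0$. Then \eqref{eq:t2} gives
$$\phi(y_n)\le\tfrac34\phi(y_{n+1})+\tfrac14(\tfrac23)^n\big(d_{n,1}+d_{n,2}+d_{n,3}\phi(x_0)\big)+O\big((\tfrac87)^{2n}\big)\Delta.$$
Multiply by $(3/4)^n$ and sum over $n$. The errors add up to $O(\Delta)$, because $\frac34(\frac87)^2=\frac{48}{49}$. The remaining term $(3/4)^n\phi(y_n)$ tends to zero since $\phi\le B$; in the rational case, it is at most $2\Delta$ for $n=n_0$. With \eqref{eq:t6}, we obtain $\phi(x_0)\le b+a\phi(x_0)+O(\Delta)$. As $a\le1/2$, there is an absolute positive integer $C$ such that
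$$\Phi(h)\le\xi+C\Delta(h).$$

{\em Conclusion.} The form $\ell(h)=10\Phi(h)+10C\,h(N)$ has $m=20+10C$ terms. By the upper bound and the solutions above, its maximum is $10\xi+200BC$ on $\cL$ and on $\cE$, and also on $\cP$ in the rational case. Apply Proposition \ref{prop:form} with $R=20B$. Since $m$ and $R$ are absolute, the entropies are $H_0+\eta\xi$ for absolute rationals $H_0>1$ and $\eta=10/m$. The number of vertices is $O(\log|\Sigma|)$, which is $O(\log\log q)$ in the rational case.
\end{proof}

\begin{lemma} \label{lem:all}
For any efficient $t\in(0,1)$ and any $r$, there is a closure operator $C_t$ of rank at least $r$ with $\rho_\cL=\rho_\cE=t$. If $t$ is rational with denominator at most $q$, where $q\ge4$, we may also require that $\rho_\cP=t$ and that there be $O(\log\log q)$ vertices. The implied constant is uniform for fixed $r$ and for $t$ in a fixed compact subset of $(0,1)$.
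\end{lemma}

\begin{proof}
Let $I=\{1/(H_0+\eta\xi):0<\xi<1/2\}$, an open subinterval of $(0,1)$. Let $\cl$ be an operator from Lemma \ref{lem:interval}, with ratio $\tau\in I$, and let $s,s'\in(0,1)$ be rational. By Proposition \ref{prop:operations} and Corollary \ref{cor:rational}, the operator $Q_{1-s'}\odot(\cl\otimes Q_s)$ has rank at least $r$ and ratio $1-s'(1-s\tau)$.

The open intervals $1-s'(1-sI)$ cover $(0,1)$. Indeed, given $t$, fix $\tau_0\in I$, take $s<t$, and take $s'$ close to $(1-t)/(1-s\tau_0)$. For fixed $s$ and $s'$, the required $\xi$ is a fixed fractional linear function of $t$ with rational coefficients. It is therefore efficient, and it has denominator $O(q)$ if $t$ has denominator at most $q$. A compact set is covered by finitely many of these intervals, and each choice of $s,s'$ only multiplies the number of vertices by a bounded factor.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

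Choose $0<\epsilon<1$ with $\lambda\ge1+\epsilon$. Apply Lemma \ref{lem:separate} with $\delta=\min\{1/r,\epsilon/(1+\epsilon)\}$, so that $G_1$ and $G_2$ only depend on $r$ and $\epsilon$. Since $g_1,g_2>1/(1+\epsilon)$, the efficient numbers
$$t_1=\frac1{\lambda g_1},\qquad t_2=\frac1{\alpha g_2},\qquad t_3=\frac1\sigma$$
lie in a compact subset of $(0,1)$ which only depends on $r$ and $\epsilon$. The following four operators have the ratios shown.
$$\begin{array}{c|ccc}
&\rho_\cL&\rho_\cE&\rho_\cP\\\hline
G_1\otimes C_{t_1}&1/\lambda&<1/r&<1/r\\
G_2\otimes C_{t_2}&1/\alpha&1/\alpha&<1/r\\
C_{t_3}&1/\sigma&1/\sigma&1/\sigma\\
U_{r,r}&1/r&1/r&1/r
\end{array}$$
The first three have rank at least $r$, and the last has rank $r$. Combining them by $\wedge$ gives an operator of rank exactly $r$ whose ratios are the maxima of the columns, namely $1/\lambda$, $1/\alpha$ and $1/\sigma$. Lemma \ref{lem:cones} now proves the first part.

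For the second part, the $t_i$ are rational with denominators $O(q)$, so each of the four operators has $O(\log\log q)$ vertices.

For the third part, a closure operator is determined by its closed sets. Hence the operators on at most $n$ vertices have at most $2^{2^n+1}$ different entropies. There are at least $(r-1-\epsilon)q-1$ fractions $p/q$ in $[1+\epsilon,r]$, so realising all of them requires $n\ge\log_2\log_2q-O(1)$. \hfill$\Box$

\begin{corollary}
A triple of rational numbers $(\lambda,\alpha,\sigma)$ consists of the linear entropy, the entropy and the Shannon entropy of a closure operator of rank $r\ge2$ if and only if $1<\lambda\le\alpha\le\sigma\le r$.
\end{corollary}

In particular, in any rank $r\ge2$, the Shannon entropy can be $r$ while the entropy is arbitrarily close to $1$, and the entropy can be $r$ while the linear entropy is arbitrarily close to $1$. The time bound in Theorem \ref{th:main} is only used to make the masses and the errors in Lemma \ref{lem:interval} summable. We do not settle whether every lower semicomputable number in $(1,r]$ is the entropy of a closure operator of rank $r$.

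\end{document}
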